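# THE BUNDLE METHOD FOR PARAMONOTONE VARIATIONAL INEQUALITIES WITHOUT WEAK CLOSEDNESS: CONVERGENCE IN DENSITY, CONVERGENCE UNDER AN ERROR BOUND, AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salmon, Strodiot and Nguyen combined Cohen's auxiliary problem principle with a bundle strategy and barrier functions to solve multivalued variational inequalities in a Hilbert space. Their convergence theorem needs a Lipschitz continuous, weakly lower semicontinuous gap function. For a general paramonotone operator, they obtain one by assuming that the operator is Lipschitz continuous and weakly closed. We analyze the same algorithm without such a function. We keep their other hypotheses, including boundedness of the operators on bounded sets, except that a uniform Lipschitz condition on the barriers is replaced by pointwise convergence to zero. For a paramonotone maximal monotone operator, we prove that all weak limit points of the iterates are solutions once a set of indices of stepsize-weighted density zero is deleted. The whole sequence converges weakly if, in addition, the gradient of the auxiliary function is weakly continuous and a local error bound holds at one solution. It converges strongly if, instead, the operator is of class $(S_+)$. Finally, we show that the exceptional set cannot be avoided in general: weak convergence can fail for a Lipschitz continuous strictly monotone operator and an auxiliary function arbitrarily close to the quadratic one.

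**Key words.** generalized variational inequality, auxiliary problem principle, bundle method, paramonotone operator, convergence in density, metric subregularity

**AMS subject classifications.** 65K15, 47H05, 90C25

## 1. Introduction

Consider a real Hilbert space $H$, a closed convex set $C\subseteq H$ with nonempty interior, a monotone multivalued operator $F$ on $H$ and a lower semicontinuous (l.s.c.) proper convex function $\varphi$, with $C\subseteq\operatorname{dom}\varphi\cap\operatorname{dom}F$. We study the problem

$$(P)\quad\begin{cases}\text{find } x^*\in C \text{ and } r^*\in F(x^*) \text{ such that}\\ \langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge 0\ \text{ for all } x\in C,\end{cases}$$

whose solution set $S$ is assumed nonempty. If $\psi_C$ is the indicator function of $C$, then $S$ is the set of zeros of $\mathcal A=F+\partial(\varphi+\psi_C)$.

The auxiliary problem principle of Cohen [11] solves $(P)$ with one evaluation of $F$ per iteration. Given a strongly convex auxiliary function $h$ and stepsizes $\mu_k$, it computes

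$$x^{k+1}\in[\nabla h+\mu_k\partial(\varphi+\psi_C)]^{-1}[\nabla h-\mu_kF](x^k).\tag{1.1}$$

Salmon, Strodiot and Nguyen [19] made this scheme implementable by replacing $\varphi$ with a bundle model and $\psi_C$ with a barrier; see [13, 20] for later variants. Their main result [19, Theorem 3.10] states that the weak limit points of the iterates solve $(P)$. Its central hypothesis is that

$$\langle r,x-x^*\rangle+\varphi(x)-\varphi(x^*),\qquad r\in F(x),\tag{1.2}$$

dominates a gap function that is weakly l.s.c. and Lipschitz continuous on bounded sets. Recall that a monotone operator $F$ is paramonotone [14] if $r\in F(x)$, $r'\in F(x')$ and $\langle r-r',x-x'\rangle=0$ imply $r'\in F(x)$ and $r\in F(x')$. For such operators, the gap function is constructed in [19] when $F$ is Lipschitz continuous and weakly closed. Both conditions are restrictive. The first makes a monotone operator single-valued on $\operatorname{int}C$, and the second then makes it weakly sequentially continuous there.

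In $\mathbb R^n$, Bello Cruz and Iusem [5] proved convergence of explicit projection methods for paramonotone maximal monotone operators; see also [3]. In a Hilbert space and with $h=\frac12\|\cdot\|^2$, weighted averages of the iterates of such methods converge weakly for maximal monotone operators [4, 8, 16]. For the iterates themselves, the standard hypothesis is Bruck's demipositivity [7, 17], which again asks that (1.2) behave well under weak limits. Other results on the iterates use different algorithms, with implicit steps on $F$ [9] or with a stronger oracle [12].

Our purpose is to find out what the algorithm of [19] does, for a general $h$, when (1.2) has no weak semicontinuity at all. Let $F$ be maximal monotone and paramonotone, and let the conditions (A1)–(A5) of §2 hold. The first four follow from the hypotheses of [19, Theorem 3.10]. The fifth asks that the barriers tend to zero pointwise, and replaces the uniform Lipschitz condition on the barriers used there. We prove the following results.

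1. After deletion of a set of indices of density zero, measured with the stepsizes as weights, every weak limit point is a solution. The remaining iterates converge weakly if $\nabla h$ is weakly continuous.
2. The whole sequence converges weakly to a solution if $\nabla h$ is weakly continuous and $\mathcal A$ is metrically subregular at one solution.
3. The whole sequence converges strongly to a solution if $F$ is of class $(S_+)$.
4. The exceptional set in the first result cannot always be taken empty, even if $F$ is Lipschitz continuous and strictly monotone and $\nabla h$ is weakly continuous.

The first three results apply to operators that are not demipositive and admit no gap function of the kind required in [19]. To our knowledge, all four are new for (1.1) in infinite dimension. Our arguments also cover the demipositive case, and they recover the assertions of [19, Theorem 3.10] on the iterates.

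The proofs average the monotonicity inequality over pairs of iterates, as in the transportation formula of [10], and then apply Minty's maximality argument. All the terms of this double sum are nonnegative. So a bound obtained on an interval of indices passes to every subset that carries a fixed fraction of its weight.

In §2 we recall the algorithm and state the assumptions. The convergence theorems are proved in §3 and the counterexample is built in §4. Weak continuity always means sequential weak-to-weak continuity. For standard facts on convex functions and monotone operators we refer to [2].

## 2. Approximate auxiliary problem

Put $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. Let $\{\psi^k\}$ be a sequence of barrier functions, that is, nonnegative l.s.c. convex functions with domain $\operatorname{int}C$. Let $\lambda_k,\Delta_k>0$ and $x^0\in\operatorname{int}C$. Iteration $k$ of the method of [19] is as follows.

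**Bundle algorithm.** Pick $r^k\in F(x^k)$. Set $\eta_k=\max\{1,\|r^0\|,\dots,\|r^k\|\}$ and $\mu_k=\lambda_k/\eta_k$. Let $\varphi^k$ be a linearization of $\varphi$ at $x^k$.

*Step 1.* Compute the solution $x^+\in\operatorname{int}C$ of

$$(P^k)\qquad\min_x\ \{\varphi^k(x)+\psi^k(x)+\langle r^k,x\rangle+\mu_k^{-1}D_h(x,x^k)\}.$$

*Step 2.* If $\varphi(x^+)-\varphi^k(x^+)\le\Delta_k$, set $x^{k+1}=x^+$. Otherwise replace $\varphi^k$ by its maximum with a linearization of $\varphi$ at $x^+$ and return to Step 1.

The following conditions are in force throughout §§2–3.

* **(A1)** $h$ is continuously differentiable and strongly convex of modulus $\beta>0$ on an open set containing $C$, and $\nabla h$ is $\Lambda$-Lipschitz on $C$.
* **(A2)** $F$ and $\partial\varphi$ are bounded on bounded subsets of $\operatorname{int}C$.
* **(A3)** $\sum\lambda_k=+\infty$, $\sum\lambda_k^2<+\infty$ and $\sum\lambda_k\Delta_k<+\infty$.
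* **(A4)** For each $s\in S$ there are points $w^k\in\operatorname{int}C$ with $\sum\,[\|w^k-s\|^2+\lambda_k\psi^k(w^k)]<+\infty$.
* **(A5)** $\psi^k(z)\to0$ for each $z\in\operatorname{int}C$.

Under (A1) and (A2), the inner loop is finite [19, Proposition 2.1]. The more economical model updates of [19] are also allowed, because we only use that the final model is convex and satisfies

$$\varphi^k\le\varphi,\qquad\varphi(x^{k+1})-\varphi^k(x^{k+1})\le\Delta_k.\tag{2.1}$$

As an example, let $C$ be given by finitely many convex inequalities $g_i\le0$ with a Slater point $w\in\operatorname{int}C$. Let $\psi^k=b/\nu_k$, where $b$ is the logarithmic or the inverse barrier of [19]. Then (A4) and (A5) hold whenever $\sum1/\nu_k<+\infty$. Indeed, for large $k$ the point $w^k=s+\nu_k^{-1/2}(w-s)$ satisfies $-g_i(w^k)\ge\nu_k^{-1/2}|g_i(w)|$. Hence $\psi^k(w^k)=O(\nu_k^{-1/2})$, and the Cauchy–Schwarz inequality gives (A4). In particular, $\nu_k$ need not be adapted to $x^k$.

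From now on we write $y^k=\nabla h(x^k)$.

**LEMMA 2.1.** *For all $z\in\operatorname{int}C$,*

$$\langle y^k-y^{k+1},z-x^{k+1}\rangle\le\mu_k[\langle r^k,z-x^{k+1}\rangle+\varphi(z)-\varphi(x^{k+1})+\psi^k(z)+\Delta_k].\tag{2.2}$$

*For all $z\in C$, the left-hand side equals $D_h(z,x^{k+1})-D_h(z,x^k)+D_h(x^{k+1},x^k)$.*

*Proof.* The optimality condition of $(P^k)$ is

$$\langle r^k+\mu_k^{-1}(y^{k+1}-y^k),z-x^{k+1}\rangle+(\varphi^k+\psi^k)(z)-(\varphi^k+\psi^k)(x^{k+1})\ge0.$$

Together with (2.1) and $\psi^k\ge0$, it gives (2.2). The identity follows by expanding $D_h$. □

## 3. Convergence of the algorithm

We first prove boundedness. We then identify the weak limit points near which the iterates spend much time, and finally return to the whole sequence. For $s\in S$, $x\in C$ and $r\in F(x)$, set

$$G_s(x,r)=\langle r,x-s\rangle+\varphi(x)-\varphi(s).$$

This number is nonnegative because $F$ is monotone. The first part of the next proposition is a variant of [19, Theorem 3.2].

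**PROPOSITION 3.1.** *The sequences $\{x^k\}$ and $\{r^k\}$ are bounded, and $\sum\mu_k=+\infty$. For each $s\in S$, the sequence $\{D_h(s,x^k)\}$ converges and*

$$\sum_k\mu_kG_s(x^k,r^k)<+\infty.\tag{3.1}$$

*Moreover, for each $s\in S$ there are nonnegative numbers $\epsilon_m\to0$ such that, for all $m<n$ and $z\in\operatorname{int}C$,*

$$\langle y^m-y^n,z-s\rangle\le\sum_{k=m}^{n-1}\mu_k[\langle r^k,z-x^k\rangle+\varphi(z)-\varphi(x^k)+\psi^k(z)]+\epsilon_m.\tag{3.2}$$

*Proof.* Let $r^*\in F(s)$ be as in $(P)$ and let $w^k$ be as in (A4). Put $d_k=\|x^{k+1}-x^k\|$ and $e_k=\|w^k-s\|$. By monotonicity,

$$\gamma_k:=\langle r^k,x^k-s\rangle+\varphi(x^{k+1})-\varphi(s)+\|r^*\|d_k\ \ge\ \langle r^*,x^{k+1}-s\rangle+\varphi(x^{k+1})-\varphi(s)\ \ge0.$$

By (A2), $\varphi(w^k)-\varphi(s)\le ce_k$ for some constant $c$. Apply Lemma 2.1 with $z=w^k$, and use $\mu_k\le\lambda_k$ and $\mu_k\|r^k\|\le\lambda_k$. We get

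$$\begin{aligned}&D_h(s,x^{k+1})-D_h(s,x^k)+\tfrac\beta2d_k^2+\mu_k\gamma_k\\&\qquad\le\Lambda d_ke_k+\lambda_k[(1+c)e_k+(1+\|r^*\|)d_k+\psi^k(w^k)+\Delta_k]\\&\qquad\le\tfrac\beta4d_k^2+c'(e_k^2+\lambda_k^2)+\lambda_k[\psi^k(w^k)+\Delta_k]\end{aligned}$$

for some constant $c'$. By (A3) and (A4), $D_h(s,x^k)$ converges and the series $\sum d_k^2$ and $\sum\mu_k\gamma_k$ converge. So $\{x^k\}$ is bounded. By (A2), $\{r^k\}$ and $\{\eta_k\}$ are bounded too, and hence $\sum\mu_k=+\infty$.

Again by (A2), there is $M$ with $\|r^k\|\le M$ and $|\varphi(x^{k+1})-\varphi(x^k)|\le Md_k$. Since $\sum\lambda_kd_k<+\infty$ and $G_s(x^k,r^k)\le\gamma_k+Md_k$, we obtain (3.1). Lemma 2.1 also gives

$$D_h(z,x^{k+1})-D_h(z,x^k)\le\mu_k[\langle r^k,z-x^k\rangle+\varphi(z)-\varphi(x^k)+\psi^k(z)]+\lambda_k(\Delta_k+2Md_k),$$

where the last term is summable. To get (3.2), sum from $m$ to $n-1$ and use the convergence of $D_h(s,x^k)$ together with the identity

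$$D_h(z,x^k)-D_h(s,x^k)=h(z)-h(s)-\langle y^k,z-s\rangle.\qquad□$$

The same identity shows that

$$\{\langle y^k,s-s'\rangle\}\ \text{ converges for all } s,s'\in S.\tag{3.3}$$

We measure time by the stepsizes. Put

$$t_k=\sum_{i<k}\mu_i,\qquad\mu(N)=\sum_{k\in N}\mu_k,\qquad W(t,T)=\{k: t\le t_k<t+T\}\quad(t\ge0,\ T>0).$$

We have $|\mu(W(t,T))-T|\le\max_k\mu_k$, and $\mu(W(t,T))\to T$ as $t\to\infty$. We call a set $N\subseteq\mathbb N$

* *thin* if $\sup_{t\ge0}\mu(N\cap W(t,T))/T\to0$ as $T\to\infty$;
* *evanescent* if $\mu(N\cap W(t,1))\to0$ as $t\to\infty$.

Both classes are stable under subsets and finite unions. A set with $\mu(N)<+\infty$ is evanescent, an evanescent set is thin, and $\mathbb N$ is not thin.

Let $K\subseteq C$ be the closed convex hull of the iterates, with the weak topology. Being bounded and separable, $K$ is compact and metrizable, say by a metric $d$. For $V\subseteq K$, put $J(V)=\{k:x^k\in V\}$. A point $x\in K$ is *frequent* if $J(V)$ is not thin for any neighborhood $V$ of $x$. It is *persistent* if $J(V)$ is not evanescent for any such $V$. The frequent points form a closed set, and each of them is persistent.

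**LEMMA 3.2.**

*(a) If an open set $U\subseteq K$ contains all frequent (respectively, persistent) points, then $J(K\setminus U)$ is thin (respectively, evanescent). In particular, frequent points exist.*

*(b) If $x$ is persistent and $s\in S$, then $x^k\rightharpoonup x$ and $G_s(x^k,r^k)\to0$ along some subsequence.*

*(c) If $\nabla h$ is weakly continuous on $C$, at most one weak limit point of $\{x^k\}$ belongs to $S$.*

*Proof.* (a) Cover the compact set $K\setminus U$ by finitely many open sets $V$ with $J(V)$ thin (respectively, evanescent). If there were no frequent point, the choice $U=\emptyset$ would make $\mathbb N$ thin.

(b) For each neighborhood $V$ of $x$ we have $\mu(J(V))=+\infty$. By (3.1), the lower limit of $G_s(x^k,r^k)$ along $J(V)$ is zero. Let $V$ run through a countable base at $x$.

(c) If $s,s'\in S$ are weak limit points, (3.3) gives $\langle\nabla h(s)-\nabla h(s'),s-s'\rangle=0$. So $s=s'$. □

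The next lemma replaces the estimate $\|x^{k+1}-x^k\|=O(\lambda_k)$ used in [19].

**LEMMA 3.3.** *If $\nabla h$ is weakly continuous on $C$ and every persistent point is a solution, then $\{x^k\}$ converges weakly to a solution.*

*Proof.* By Lemma 3.2, there is exactly one persistent point $\bar x$. Fix $z\in\operatorname{int}C$ and put $a_k=\langle y^k-\nabla h(\bar x),z-\bar x\rangle$. The bracket in (3.2) is bounded in $k$, so for some $c>0$,

$$a_m-a_n\le c(t_n-t_m)+\epsilon_m\qquad(m\le n).$$

Let $0<\varepsilon\le1$. By Lemma 3.2(a), the set $\{k:|a_k|\ge\varepsilon\}$ is evanescent. Hence, for large $k$, there are $m\in W(t_k-\varepsilon,\varepsilon)$ and $n\in W(t_k,\varepsilon)$ with $|a_m|,|a_n|<\varepsilon$. Then

$$-(1+c)\varepsilon-\epsilon_m\le a_k\le(1+c)\varepsilon+\epsilon_k.$$

It follows that $a_k\to0$. Thus any weak limit point $\hat x$ satisfies $\langle\nabla h(\hat x)-\nabla h(\bar x),z-\bar x\rangle=0$ for all $z\in\operatorname{int}C$. Letting $z\to\hat x$, we get $\hat x=\bar x$. □

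We now list the hypotheses on the problem that will be used, in various combinations, in the main theorem.

* **(H1)** $F+\partial\psi_C$ is maximal monotone, and there is $x^*\in S$ such that $x\in C$, $r\in F(x)$ and $G_{x^*}(x,r)=0$ imply $x\in S$.
* **(H2)** There is $x^*\in S$ such that $u_n\in\operatorname{int}C$, $r_n\in F(u_n)$, $u_n\rightharpoonup x$ and $G_{x^*}(u_n,r_n)\to0$ imply $x\in S$.
* **(H3)** There are $x^\circ\in S$ and $\kappa,\delta>0$ such that $\operatorname{dist}(u,S)\le\kappa\|w\|$ whenever $w\in\mathcal A(u)$ and $\|u-x^\circ\|\le\delta$.
* **(H4)** For every $s\in S$, the conditions $u_n\in\operatorname{int}C$, $r_n\in F(u_n)$, $u_n\rightharpoonup s$ and $G_s(u_n,r_n)\to0$ imply $u_n\to s$.

The second part of (H1) is a pointwise condition, which follows from paramonotonicity. Hypothesis (H2) is a form of demipositivity [7]. Hypothesis (H3) is the local error bound known as metric subregularity, and (H4) is a condition of type $(S_+)$ imposed only at the solutions.

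By Rockafellar's theorem [18], the sum of two maximal monotone operators is maximal when the domain of one meets the interior of the domain of the other. So under (H1), the operator $\mathcal A=(F+\partial\psi_C)+\partial(\varphi+\psi_C)$ is maximal monotone, and $S$ is closed and convex.

Our main tool is the following notion. A *sample* is a sequence $E=\{E_n\}$ of finite sets of indices with $\min E_n\to\infty$ and $\inf_n\mu(E_n)>0$, such that the weak limit

$$(x_E,r_E,q_E,f_E)=\lim_n\frac1{\mu(E_n)}\sum_{k\in E_n}\mu_k\big(x^k,\ r^k,\ \langle r^k,x^k\rangle,\ \varphi(x^k)\big)$$

exists. A sample $I$ is an *interval sample* if $I_n=\{a_n,\dots,b_n-1\}$ and $(y^{a_n}-y^{b_n})/\mu(I_n)$ has a weak limit $v_I$. All these quantities are bounded, so the limits exist after extraction of a subsequence. Convexity and (3.1) give

$$x_E\in K,\qquad f_E\ge\varphi(x_E),\qquad q_E-\langle r_E,s\rangle+f_E-\varphi(s)=0\quad(s\in S).\tag{3.4}$$

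Averaging the monotonicity inequality gives

$$q_E-\langle r_E,u\rangle\ge\langle w,x_E-u\rangle\qquad\text{whenever } w\in(F+\partial\psi_C)(u).\tag{3.5}$$

For two samples, define

$$\begin{aligned}B(E,E')&=q_E+q_{E'}-\langle r_E,x_{E'}\rangle-\langle r_{E'},x_E\rangle\\&=\lim_n\lim_m\frac1{\mu(E_n)\mu(E'_m)}\sum_{i\in E_n}\sum_{k\in E'_m}\mu_i\mu_k\langle r^i-r^k,x^i-x^k\rangle.\end{aligned}$$

The two limits are taken one after the other, so weak convergence suffices for the second equality. The terms of the double sum are nonnegative. Therefore, if $E,I,I'$ are samples with $E_n\subseteq I_n\cap I_n'$, $\mu(E_n)/\mu(I_n)\to\theta$ and $\mu(E_n)/\mu(I'_n)\to\theta'$, then

$$B(E,E)\ge0\qquad\text{and}\qquad\theta\theta'B(E,E)\le B(I,I').\tag{3.6}$$

**LEMMA 3.4.**

*(a) If (H1) holds and $B(E,E)=0$, then $x_E\in S$.*

*(b) If $I,I'$ are interval samples and $s\in S$, then*

$$\langle v_I,z-s\rangle\le\langle r_I,z\rangle-q_I+\varphi(z)-\varphi(x_I)\qquad\text{for all } z\in C,\tag{3.7}$$

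$$B(I,I')\le-\langle v_I,x_{I'}-s\rangle-\langle v_{I'},x_I-s\rangle.\tag{3.8}$$

*Proof.* (a) The assumption means that $q_E=\langle r_E,x_E\rangle$. So (3.5) reads $\langle r_E-w,x_E-u\rangle\ge0$. By maximality, $r_E=r+\nu$ with $r\in F(x_E)$ and $\nu\in\partial\psi_C(x_E)$. Since $\langle\nu,x_E-x^*\rangle\ge0$, (3.4) gives

$$0\le G_{x^*}(x_E,r)\le q_E-\langle r_E,x^*\rangle+f_E-\varphi(x^*)=0.$$

Hence $x_E\in S$ by (H1).

(b) For $z\in\operatorname{int}C$, write (3.2) between $a_n$ and $b_n$, divide by $\mu(I_n)$, and pass to the limit using (A5) and $f_I\ge\varphi(x_I)$. For $z\in C$, apply the result to $(1-\theta)z+\theta x^0$, use the convexity of $\varphi$, and let $\theta\downarrow0$. This proves (3.7). To obtain (3.8), take $z=x_{I'}$ and add the same inequality with $I$ and $I'$ exchanged. □

**PROPOSITION 3.5.** *Under (H1), every frequent point is a solution.*

*Proof.* Suppose that a frequent point $x$ is not in $S$. By separation, $x$ has a closed convex neighborhood $V$ in $K$ that is disjoint from $S$. Since $J(V)$ is not thin, there are windows $I_n=W(\tau_n,T_n)$ with $T_n\to\infty$ such that $E_n=I_n\cap J(V)$ satisfies $\mu(E_n)/\mu(I_n)\to\theta>0$. Removing an initial part of length $\sqrt{T_n}$ from each window, we may assume that $\tau_n\to\infty$.

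After extraction, $E$ is a sample and $I$ is an interval sample. As $\{y^k\}$ is bounded, $v_I=0$. So $B(I,I)\le0$ by (3.8), and $B(E,E)=0$ by (3.6). Lemma 3.4(a) gives $x_E\in S$. But $x_E\in V$ because $V$ is closed and convex, a contradiction. □

The visits to a neighborhood of a persistent point may have bounded length, so the fraction $\theta$ above may vanish. The error bound compensates for this loss. Let $\Pi$ be the orthogonal projection onto $(S-S)^\perp$.

**LEMMA 3.6.** *Under (H1) and (H3), every interval sample $I$ satisfies*

$$\Pi v_I=v_I\qquad\text{and}\qquad\|\Pi(x_I-x^\circ)\|\le\kappa(1+\kappa)\|v_I\|.$$

*Proof.* The first assertion follows from (3.3). Let $w\in\mathcal A(u)$, say $w=w_1+w_2$ with $w_1\in F(u)$ and $w_2\in\partial(\varphi+\psi_C)(u)$. Take $z=u$ in (3.7), and use (3.5) for $w_1$ and the subgradient inequality for $w_2$. This gives

$$\langle v_I,u-s\rangle\le\langle w,u-x_I\rangle\qquad\text{for all } s\in S.\tag{3.9}$$

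Choose $\theta\in(0,1]$ with $\theta\|x_I-x^\circ\|\le\delta$, and put $p=x^\circ+\theta(x_I-x^\circ)$. By Minty's theorem, $p=u+w$ with $w\in\mathcal A(u)$. The resolvent is nonexpansive and fixes $x^\circ$, so $\|u-x^\circ\|\le\delta$. Let $s$ be the projection of $u$ onto $S$. Then $\|u-s\|\le\kappa\|w\|$ by (H3). From $\langle w,u-x^\circ\rangle\ge0$ and (3.9) we get

$$-\|w\|^2=\theta\langle w,u-x_I\rangle+(1-\theta)\langle w,u-x^\circ\rangle\ge-\theta\kappa\|v_I\|\,\|w\|.$$

Thus $\|p-s\|\le(1+\kappa)\|w\|\le\theta\kappa(1+\kappa)\|v_I\|$. It remains to note that $\Pi(p-s)=\theta\,\Pi(x_I-x^\circ)$. □

**PROPOSITION 3.7.** *Suppose that (H1) and (H3) hold and that $\nabla h$ is weakly continuous on $C$. Then every persistent point is a solution.*

*Proof.* By Proposition 3.5 and Lemma 3.2, there is exactly one frequent point $\bar x$. Suppose that a persistent point is not in $S$, and let $V$ be a closed convex neighborhood of it in $K$, disjoint from $S$. There are times $\tau_n\to\infty$ such that the sets $E_n=J(V)\cap W(\tau_n,1)$ form a sample with $\mu(E_n)\to\sigma>0$. We have $x_E\in V$. By Lemma 3.4(a), it suffices to prove that $B(E,E)=0$.

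*1. Enclosing intervals.* For $j\ge1$, let $U_j=\{x\in K:d(x,\bar x)<1/j\}$. The set $J(K\setminus U_j)$ is thin, so there is $L_j$ such that every window $W(t,L_j)$ meets $J(U_j)$. For all large $n$, choose

$$a_n^j\in J(U_j)\cap W(\tau_n-L_j,L_j),\qquad b_n^j\in J(U_j)\cap W(\tau_n+1,L_j).$$

The interval $I^j_n=\{a^j_n,\dots,b^j_n-1\}$ contains $E_n$, and $1\le\mu(I_n^j)\le2L_j+1$. After a diagonal extraction in $n$, each $I^j$ is an interval sample, and

$$\mu(I^j_n)\to T_j,\qquad x^{a^j_n}\rightharpoonup\xi_j,\qquad x^{b^j_n}\rightharpoonup\xi_j'.$$

Both $\xi_j$ and $\xi'_j$ lie within $d$-distance $1/j$ of $\bar x$.

*2. Passage to the limit.* Put

$$Y_j=T_jv_{I^j}=\nabla h(\xi_j)-\nabla h(\xi'_j),\qquad Z_j=T_j\,\Pi(x_{I^j}-x^\circ).$$

By weak continuity, $Y_j\rightharpoonup0$. By Lemma 3.6, $\|Z_j\|\le\kappa(1+\kappa)\|Y_j\|$, so a subsequence of $\{Z_j\}$ has a weak limit $Z$. Now (3.6), (3.8) with $s=x^\circ$, and $\Pi Y_j=Y_j$ give

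$$0\le\sigma^2B(E,E)\le T_iT_jB(I^i,I^j)\le-\langle Y_i,Z_j\rangle-\langle Y_j,Z_i\rangle.$$

Let $j\to\infty$ along that subsequence. The right-hand side tends to $-\langle Y_i,Z\rangle$, which tends to zero as $i\to\infty$. Hence $B(E,E)=0$. □

We can now prove the main result.

**THEOREM 3.8.** *Suppose that (A1)–(A5) hold, together with (H1) or (H2). Then $\{x^k\}$ is bounded and has the following properties.*

*(a) For every weakly open set $U\supseteq S$, the set $\{k:x^k\notin U\}$ is thin. There is a set $N\subseteq\mathbb N$ with*

$$\sum_{k\in N,\ k<n}\lambda_k=o\Big(\sum_{k<n}\lambda_k\Big)\tag{3.10}$$

*such that every weak limit point of $\{x^k\}_{k\notin N}$ solves $(P)$. If $\nabla h$ is weakly continuous on $C$, this subsequence converges weakly.*

*(b) Let $\nabla h$ be weakly continuous on $C$. If (H1) and (H3) hold, or if (H2) holds, then the whole sequence converges weakly to a solution.*

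*(c) If (H4) holds, then the whole sequence converges strongly to a solution.*

*Proof.* Boundedness is part of Proposition 3.1. Under (H2), every persistent point is a solution by Lemma 3.2(b). Together with Proposition 3.5, this shows that in both cases the nonempty closed set $\Omega$ of frequent points is contained in $S$.

(a) The first assertion follows from Lemma 3.2(a). To construct $N$ we use the diagonal argument of Koopman and von Neumann [15]. The sets $N_j=\{k:d(x^k,\Omega)\ge1/j\}$ are thin and increase with $j$. Choose $n_1<n_2<\cdots$ such that $\mu(N_j\cap[0,n))\le t_n/j$ for $n\ge n_j$, and put

$$N=\bigcup_j\big(N_j\cap[n_j,n_{j+1})\big).$$

For $n_j\le n<n_{j+1}$ we have $N\cap[0,n)\subseteq N_j$. So $\mu(N\cap[0,n))=o(t_n)$, which gives (3.10) because $1\le\eta_k\le\sup_i\eta_i<+\infty$. Outside $N$ we have $d(x^k,\Omega)\to0$. If $\nabla h$ is weakly continuous, $\Omega$ is a singleton by Lemma 3.2.

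(b) Every persistent point is a solution, by Proposition 3.7 in the first case and as noted above in the second. Apply Lemma 3.3.

(c) Let $s\in\Omega$. By Lemma 3.2(b) and (H4), a subsequence of $\{x^k\}$ converges strongly to $s$. The convergent sequence $\{D_h(s,x^k)\}$ therefore has limit zero, and $x^k\to s$. □

We now specialize to paramonotone operators. Recall that $F$ is of class $(S_+)$ on $C$ if $u_n\in C$, $u_n\rightharpoonup u$, $r_n\in F(u_n)$ and $\limsup\langle r_n,u_n-u\rangle\le0$ imply $u_n\to u$.

**THEOREM 3.9.** *Suppose that (A1)–(A5) hold, and that $F$ is maximal monotone on $H$ and paramonotone on $C$. Then the conclusions of Theorem 3.8(a) hold. Moreover:*

*(a) if $\nabla h$ is weakly continuous on $C$ and (H3) holds, the whole sequence converges weakly to a solution;*

*(b) if $F$ is of class $(S_+)$ on $C$, the whole sequence converges strongly to a solution.*

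*Proof.* The operator $F+\partial\psi_C$ is maximal by Rockafellar's theorem. Let $(x^*,r^*)$ be as in $(P)$, and suppose that

$$G_{x^*}(x,r)=\langle r-r^*,x-x^*\rangle+[\langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)]=0.$$

Both terms are nonnegative, so both vanish. The first gives $r^*\in F(x)$. The second shows that $x$, like $x^*$, minimizes $\langle r^*,\cdot\rangle+\varphi$ on $C$. So $x\in S$, and (H1) holds. Finally, $(S_+)$ implies (H4) because $\varphi$ is weakly l.s.c. Apply Theorem 3.8. □

*Remark.* The hypotheses of [19, Theorem 3.10] imply (A1)–(A4) and (H2), and also (H4) when the gap function is strongly convex. In place of (A5), they contain a condition on the barriers that yields $\|x^{k+1}-x^k\|=O(\lambda_k)$ [19, Proposition 3.9(b)]. This estimate makes every weak limit point persistent. Proposition 3.1, Lemma 3.2 and the proof of Theorem 3.8(c) under (H2) do not use (A5). They therefore give all the assertions of [19, Theorem 3.10] on the iterates, without using the Lipschitz continuity of the gap function.

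*Example.* Let $C=H=\mathbb R\times\ell^2$ and $\varphi=0$. Define $Me_j=2^{-j}e_j$ on the canonical basis $\{e_j\}_{j\ge1}$, and put

$$F(t,z)=(t-2\|z\|,\ z+Mz).$$

For two points with difference $(\tau,\zeta)$, the monotonicity product is at least $(|\tau|-\|\zeta\|)^2+\langle M\zeta,\zeta\rangle$. So $F$ is strictly monotone and Lipschitz continuous, $S=\{0\}$, and (H1) holds. We also have $\|x\|\le4\|F(x)\|$ and

$$\langle F(x),x\rangle=(t-\|z\|)^2+\langle Mz,z\rangle,\qquad x=(t,z).$$

Hence (H3) and (H4) hold. However, $(1,e_j)\rightharpoonup(1,0)\notin S$, while the last expression tends to zero along this sequence. So (H2) fails, and no gap function satisfies the hypotheses of [19, Theorem 3.10].

If $R$ is a skew-adjoint isometry of $\ell^2$, the product of $F$ with $R+M$ still satisfies (H1) and (H3), but satisfies neither (H2) nor (H4).

## 4. Sharpness of the convergence theorem

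We now show that paramonotonicity alone does not give convergence of the whole sequence. Take $C=H$ and $\varphi=\varphi^k=\psi^k=0$, so that the algorithm reads

$$\nabla h(x^{k+1})=\nabla h(x^k)-\mu_kF(x^k).\tag{4.1}$$

We use the following form of the Whitney extension theorem, due to Wells [21]; see also [1, §1 and Theorem 3.4]. Let $Z$ be a subset of a Hilbert space $X$, and let $\gamma:Z\to\mathbb R$ and $\Gamma:Z\to X$ satisfy

$$|\gamma(u')-\gamma(u)-\langle\Gamma(u),u'-u\rangle|\le M\|u'-u\|^2,\qquad\|\Gamma(u')-\Gamma(u)\|\le M\|u'-u\|\tag{4.2}$$

for all $u,u'\in Z$. Then some differentiable function on $X$ has value $\gamma$ and gradient $\Gamma$ on $Z$, and its gradient is $c_0M$-Lipschitz, where $c_0$ is an absolute constant.

**THEOREM 4.1.** *Let $H$ be separable and infinite dimensional. Let $0<\varepsilon<1$, and let $\lambda_k>0$ satisfy $\sum\lambda_k=+\infty$ and $\sum\lambda_k^2<+\infty$. There exist*

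*(a) a Lipschitz continuous, strictly monotone operator $F:H\to H$ with $F(0)=0$,*

*(b) a function $h=\frac12\|\cdot\|^2+g$, where $\nabla g$ is $\varepsilon$-Lipschitz and maps weakly convergent sequences to strongly convergent ones,*

*and a starting point, such that the iterates (4.1) have a weak limit point that is not a solution, and do not converge weakly.*

In the construction, a pulse travels along the real line. It is shared between a common channel and one of infinitely many private channels. When it is far to the right, the perturbation $g$ slowly exchanges it for a pulse far to the left, which uses the next private channel. This step is inspired by Berg's gradual exchange technique in operator theory [6].

*Proof.* We take for $H$ the Hilbert sum of countably many copies of $L^2(\mathbb R)$, with elements $x=(x_0,x_1,x_2,\dots)$. Fix the following objects:

* $\theta(u)=\frac\pi4+\frac\pi{12}\tanh u$, $a=\sin\theta$ and $b=\cos\theta$, so that $a,b\ge\frac12$ and $\theta'>0$;
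* the closed subspace $PW$ of functions in $L^2(\mathbb R)$ with Fourier transform supported in $[-1,1]$, on which differentiation is bounded;
* a nonnegative Schwartz function $f\in PW$ of norm one (a multiple of the square of a real Schwartz function with spectrum in $[-\frac12,\frac12]$), and its translates $f_s=f(\cdot-s)$;
* a smooth function $\sigma:[0,1]\to[0,\frac\pi2]$ equal to $0$ on $[0,\frac13]$ and to $\frac\pi2$ on $[\frac23,1]$.

Below, $c$, $c_1$, $c_2$ and the constants in $O(\cdot)$ are positive and depend only on these objects. The value of $c$ may change from line to line. Since $f$ and $\theta'$ decrease rapidly,

$$\|\theta'f_s\|+\langle f_s,f\rangle\le c(1+|s|)^{-2}.\tag{4.3}$$

We proceed in five steps.

*1. The time grid.* Let $\delta\in(0,1)$ be small, and put $\delta_j=2^{-j}\delta$ for $j\ge1$. Choose $\rho\in(0,\delta]$ such that $\alpha_k=\rho\lambda_k$ satisfies $\sum\alpha_k^2\le\delta_1^2$. Put $s_k=\sum_{i<k}\alpha_i$. Choose inductively points $0=\tau_1<\tau_2<\cdots$ of the grid $\{s_k\}$ such that the lengths $L_j=\tau_{j+1}-\tau_j$ increase and

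$$L_j\ge\delta_j^{-2},\qquad\sum_{k:\ s_k\ge\tau_j}\alpha_k^2\le\delta_j^2.\tag{4.4}$$

Let $J_j=\{k:\tau_j\le s_k<\tau_{j+1}\}$.

*2. The operator.* Differentiation is bounded and skew-symmetric on the closed subspace $a\,PW$. Let $P$ be the orthogonal projection onto this subspace, and let $Dv=(Pv)'$. Then $PD$ is skew-adjoint. Hence $R_a=D-D^*-PD$ is a bounded skew-adjoint operator with $R_aP=D$, that is, $R_a(av)=(av)'$ for $v\in PW$. Define $R_b$ in the same way, and put $Rx=(R_ax_0,R_bx_1,R_bx_2,\dots)$.

Define pointwise $m(x)=(\sum_{j\ge1}x_j^2)^{1/2}$, and

$$Q(x)=\theta'\cdot\Big(\frac bax_0-2m(x),\ \frac abx_1,\ \frac abx_2,\dots\Big),\qquad F_0(x)=Rx+Q(x)+(0,L_1^{-2}x_1,L_2^{-2}x_2,\dots).$$

Let $\zeta=x-\tilde x$. We have $|m(x)-m(\tilde x)|\le m(\zeta)$. Therefore $F_0$ is $c$-Lipschitz, and

$$\langle F_0(x)-F_0(\tilde x),\zeta\rangle\ge\int_{\mathbb R}\frac{\theta'}{ab}\big(b|\zeta_0|-a\,m(\zeta)\big)^2+\sum_{j\ge1}L_j^{-2}\|\zeta_j\|^2.$$

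The right-hand side vanishes only for $\zeta=0$. So $F=\rho F_0$ satisfies (a), and $S=\{0\}$.

Let $V_jv\in H$ have component $av$ in position $0$, component $bv$ in position $j$, and zeros elsewhere. Each $V_j$ is a linear isometry. For nonnegative $v\in PW$, the two nonzero components of $Q(V_jv)$ are $-\theta'bv=-a'v$ and $\theta'av=-b'v$. Hence $(R+Q)(V_jv)=V_jv'$. So the unit vectors $X_j(t)=V_jf_{t-\tau_j}$ satisfy

$$X_j'+(R+Q)(X_j)=0.\tag{4.5}$$

*3. An approximate trajectory.* For $t\in[\tau_j,\tau_{j+1}]$, put $\sigma_j(t)=\sigma((t-\tau_j)/L_j)$ and

$$x(t)=\cos\sigma_j(t)\,X_j(t)+\sin\sigma_j(t)\,X_{j+1}(t).$$

This curve is smooth on $[0,\infty)$, and $\|x'(t)\|\le c$. By (4.3), $0\le\langle X_j(t),X_{j+1}(t)\rangle\le cL_j^{-2}$. So

$$1\le\|x(t)\|^2\le1+c\delta.\tag{4.6}$$

For $i\ge1$, the $i$th component of $x(t)$ has the form $\chi_i(t)\,bf_{t-\tau_i}$, where $\chi_i\ge0$ and $\sum_i\chi_i^2=1$. Since $b\ge\frac12$ and $\langle f_s,f_t\rangle\ge0$, it follows that

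$$\|x(s)-x(t)\|^2\ge\tfrac14\Big(2-2\langle f_s,f_t\rangle\sum_i\chi_i(s)\chi_i(t)\Big)\ge\tfrac14\|f_s-f_t\|^2.$$

The continuous function $s\mapsto\|f_s-f\|$ is positive for $s\ne0$, is equivalent to $|s|\,\|f'\|$ at zero, and tends to $\sqrt2$ at infinity. Hence

$$\|x(s)-x(t)\|\ge c_1\min\{|s-t|,1\}.\tag{4.7}$$

On $[\tau_j,\tau_{j+1}]$, write

$$x'+F_0(x)=p+e,\qquad p=(\cos\sigma_j)'X_j+(\sin\sigma_j)'X_{j+1}.$$

By (4.5), $e$ is the sum of the diagonal term of $F_0(x)$, which is $O(L_j^{-2})$, and of

$$Q(x)-\cos\sigma_j\,Q(X_j)-\sin\sigma_j\,Q(X_{j+1}).$$

The latter vanishes on the first and last thirds of the interval. On the middle third it is $O(L_j^{-2})$, by (4.3) and the bound $\|Q(x)\|\le c\|\theta'x\|$. Also, $\langle p,x\rangle=(\cos\sigma_j\sin\sigma_j)'\langle X_j,X_{j+1}\rangle$. Thus

$$\|p\|\le cL_j^{-1},\qquad\|e\|+|\langle p,x\rangle|\le cL_j^{-2}.\tag{4.8}$$

For $[s,t]\subseteq[\tau_j,\tau_{j+1}]$, the vector $\int_s^t(\cos\sigma_j)'X_j$ is the image under $V_j$ of a translate of the convolution of $f$ with $(\cos\sigma_j)'1_{[s,t]}$. The last function has $L^2$ norm $O(L_j^{-1/2})$. The other term of $p$ is similar. Since $f\in L^1$, Young's inequality gives

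$$\Big\|\int_s^tp\,\Big\|\le cL_j^{-1/2}.\tag{4.9}$$

Now put $x^k=x(s_k)$ and $d^k=x^{k+1}-x^k+\alpha_kF_0(x^k)$. Since $F_0$ and $x(\cdot)$ are Lipschitz continuous,

$$d^k=\int_{s_k}^{s_{k+1}}(p+e)+O(\alpha_k^2),\qquad\langle d^k,x^k\rangle=\int_{s_k}^{s_{k+1}}\langle p+e,x\rangle+O(\alpha_k^2).$$

By (4.4), (4.8) and (4.9), for every $k\in J_j$ and every interval of indices $J\subseteq J_j$,

$$\|d^k\|\le c\delta_j\alpha_k,\qquad\Big\|\sum_{i\in J}d^i\Big\|\le c\delta_j,\qquad\sum_{i\in J_j}|\langle d^i,x^i\rangle|\le c\delta_j.\tag{4.10}$$

*4. The auxiliary function.* Fix $j$. Let $H_j$ be the finite dimensional space spanned by the vectors $x^k$ and $d^k$ with $s_k\le\tau_{j+1}+1$. Let $P_j$ be the orthogonal projection onto $H_j$. For every $k\ge0$, put

$$u^k=P_jx^k,\qquad\ell_k(x)=\sum_{i\in J_j,\ i\ge k}\langle d^i,x-x^i\rangle.$$

These affine functions satisfy $\ell_k\circ P_j=\ell_k$. Let $k<n$ be such that $\ell_k\ne\ell_n$, so that $s_k<\tau_{j+1}$. Put $\omega=\min\{s_n-s_k,1\}$. We claim that

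$$\|u^k-u^n\|\ge c_2\omega,\qquad\|\nabla\ell_k-\nabla\ell_n\|\le c\delta_j\omega,\qquad|(\ell_k-\ell_n)(u)|\le c\delta_j\omega^2\quad\text{for }u\in\{u^k,u^n\}.\tag{4.11}$$

If $s_n\le\tau_{j+1}+1$, the first bound is (4.7). Otherwise $\omega=1$. Since $x^k\in H_j$, (4.6) and (4.7) then give, for small $\delta$,

$$2\|x^k\|\,\|u^k-u^n\|\ge2\langle x^k,x^k-x^n\rangle=\|x^k-x^n\|^2+\|x^k\|^2-\|x^n\|^2\ge c_1^2/2.$$

This proves the first bound. If $s_n-s_k\le1$, the other two follow from the first estimate of (4.10), because the points $x^k,\dots,x^n$ lie within distance $c\omega$ of each other. If $s_n-s_k>1$, they follow from the last two estimates of (4.10).

By (4.11), the formulas $\gamma(u^k)=\ell_k(u^k)$ and $\Gamma(u^k)=\nabla\ell_k$ are consistent, and they satisfy (4.2) with $M=c\delta_j$. Let $g_j:H_j\to\mathbb R$ be an extension given by Wells's theorem. Its gradient is $c\delta_j$-Lipschitz. By (4.10), $|g_j(u^0)|+\|\nabla g_j(u^0)\|\le c\delta_j$. Therefore the series

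$$g=\sum_{j\ge1}g_j\circ P_j$$

and the series of its gradients converge uniformly on bounded sets, and $\nabla g$ is $c\delta$-Lipschitz. Each $P_j$ has finite rank, so $\nabla g$ maps weakly convergent sequences to strongly convergent ones. Thus (b) holds for small $\delta$.

*5. Conclusion.* By construction, $\nabla g(x^k)-\nabla g(x^{k+1})=d^k$. Hence

$$\nabla h(x^{k+1})-\nabla h(x^k)=x^{k+1}-x^k-d^k=-\lambda_kF(x^k).$$

For small $\delta$ we have $\|F(x^k)\|\le c\rho\le1$, so $\mu_k=\lambda_k$. As $\nabla h$ is injective, $\{x^k\}$ is the sequence generated by (4.1) from $x^0$. At the indices where $s_k=\tau_j$, we have $x^k=V_jf$, and

$$V_jf\rightharpoonup(af,0,0,\dots)\ne0.$$

This weak limit point is not a solution. On the other hand, $F$ is maximal monotone and paramonotone, so $0$ is also a weak limit point by Theorem 3.9. □

When $\{\lambda_k\}$ is nonincreasing, this example satisfies every hypothesis of [19, Theorem 3.12(a)] except the weak closedness of $F$. That hypothesis therefore cannot simply be deleted. The example also shows that (H3) cannot be omitted from Theorem 3.9(a), nor the set $N$ from Theorem 3.8(a).

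Two questions are not addressed here. The proof of Proposition 3.7 uses the linearity of the error bound to keep $\{Z_j\}$ bounded, and we do not know whether a Hölder error bound would suffice. Also, Theorem 4.1 constructs its own auxiliary function, so it does not decide for which prescribed functions $h$ the exceptional set is needed.
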